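# Lower bounds for scheduling splittable jobs on unrelated machines: sparse schedules and job configurations

Claude

*Autonomous unpublished manuscript*

**Abstract** For makespan minimization with splittable jobs and setup times on unrelated machines, Correa et al. compute a schedule of makespan at most $(1+\phi+\varepsilon)\mathrm{OPT}$ with at most one split job on each machine. Here $\phi$ is the golden ratio and OPT is the optimum over all schedules. We show that this guarantee is optimal under the Almost-Exponential Time Hypothesis: no polynomial time algorithm achieves makespan $(1+\phi-\varepsilon)\mathrm{OPT}$, even with polylogarithmically many split jobs on each machine. The obstacle is computational, since a schedule of makespan at most $2\,\mathrm{OPT}$ with at most one split job per machine always exists. We then give unconditional lower bounds for the job configuration LP, which Correa et al. proposed as a route to better algorithms. Against schedules with a bounded number of split jobs per machine, its gap is exactly $1+\phi$. Against arbitrary schedules, its integrality gap is at least $2+1/400$, and it stays strictly above 2 when the LP is coupled with the machine configuration LP. Thus these relaxations cannot match the factor 2 known for the problem without splitting.

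**Mathematics Subject Classification** Primary 90B35 · 68W25; Secondary 68Q17 · 90C10

## 1 Introduction

The factor 2 of Lenstra, Shmoys and Tardos [10] for $R||C_{\max}$ is the benchmark for generalizations of unrelated machine scheduling. We study how close one can get to it when jobs may be divided among machines at the price of a setup on each of them.

This problem, $R|\text{split,setup}|C_{\max}$, was studied by Correa et al. [6]. An instance consists of machines $M$, jobs $J$, processing times $p_{ij}\ge 0$ and setup times $s_{ij}\ge0$. A *schedule* is a vector $x\in[0,1]^{M\times J}$ with $\sum_i x_{ij}=1$ for each job $j$. Job $j$ *uses* machine $i$ if $x_{ij}>0$, and then occupies it for $s_{ij}+p_{ij}x_{ij}$ time units. The *load* of a machine is the sum of these times, the *makespan* is the largest load, and OPT is the smallest makespan of any schedule.

A job is *split* if it uses at least two machines. We call a schedule *$q$-sparse* if each machine is used by at most $q$ split jobs, and write $\mathrm{OPT}_q$ for the smallest makespan of such a schedule.

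Our instances have rational data, which can be scaled to integers. Any pair $(i,j)$ for which we specify no times is forbidden. Giving it setup time 3 has the same effect, as all the bounds we prove are below 3.

**Related work** Correa et al. [6] round a strengthened assignment LP to a schedule of makespan at most $(1+\phi+\varepsilon)\mathrm{OPT}$, where $\phi=(1+\sqrt5)/2$. Under restricted assignment they obtain the factor $2+\varepsilon$. Both algorithms return 1-sparse schedules, which the authors point out is attractive in manufacturing. They show that their LP and the machine configuration LP both have integrality gap $1+\phi$, and that factors below $e/(e-1)$ are $\mathcal{NP}$-hard. Finally, they introduce the *job configuration LP*, which excludes the fractional solutions in their examples, and ask for its integrality gap.

To our knowledge, the only further lower bounds are inherited from $R||C_{\max}$, which is the case $p\equiv0$. There, the assignment LP and the machine configuration LP have gap 2 [7,10,12]. Azar, Panigrahi and Vardi [1] recently excluded every constant factor below 2 under the Almost-Exponential Time Hypothesis (Almost-ETH). They prove hardness for the Max-Min Degree Arborescence problem of Bateni et al. [3], and transfer it to scheduling through a reduction of Bamas et al. [2]. No bound inherited from $R||C_{\max}$ can exceed 2.

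Sparse schedules also arise for malleable jobs, whose parts must run in unison [8]. In that model, Chen [5] determines the gap of the assignment LP and proves a lower bound of 2 for the analogue of the job configuration LP.

**Our contribution** We first determine how far the two guarantees of [6] can be improved while keeping the schedules sparse. In Sect. 2 we show that $\mathrm{OPT}_1\le2\,\mathrm{OPT}$, and that this is tight already on identical machines. So the factor 2 for restricted assignment cannot be improved with 1-sparse schedules.

In Sect. 3 we show that on unrelated machines the threshold for efficient algorithms is $1+\phi$. Under Almost-ETH, no polynomial time algorithm finds a $q$-sparse schedule of makespan at most $(1+\phi-\varepsilon)\mathrm{OPT}$, even for polylogarithmic $q$. As in [6], the benchmark is the unrestricted optimum OPT, not $\mathrm{OPT}_q$. The golden ratio, so far known as the gap of two particular LPs, therefore limits every efficient algorithm with sparse output.

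In Sect. 4 we turn to the job configuration LP and to a stronger relaxation that couples job and machine configurations. For every fixed $q$, both have gap exactly $1+\phi$ with respect to $\mathrm{OPT}_q$. We then drop sparsity altogether, and prove that their integrality gaps are at least $2+1/400$ and $2+1/4000$, respectively. Hence no rounding of the relaxations in [6], separately or together, loses only a factor $2+\varepsilon$ for every $\varepsilon>0$. This needs a new kind of example, because the job configuration LP has gap at most 2 on trees, such as the golden ratio instances of [6].

## 2 The price of sparsity

We begin with existence. Threshold rounding as in [6, Sect. 2] loses only a factor 2 when it starts from an actual schedule, because all setups have then been paid for.

**Theorem 1** *Every instance of $R|\text{split,setup}|C_{\max}$ satisfies $\mathrm{OPT}_1\le 2\,\mathrm{OPT}$.*

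*Proof* Let $x$ be an optimal schedule and let $E$ be its support. Take an extreme point $z$ of the nonempty polytope
$$\Big\{z\in\mathbb R_{\ge0}^{E}:\ \sum_i z_{ij}=1\ \text{ for all } j,\quad \sum_j p_{ij}z_{ij}\le\sum_j p_{ij}x_{ij}\ \text{ for all } i\Big\}.$$
By [10], each component of the bipartite support graph of $z$ contains at most one cycle. Orient every cycle cyclically and all other edges away from it. In a component without a cycle, orient the edges away from an arbitrary root. Then every node has at most one incoming edge.

If the edge entering job $j$ has $z_{ij}>1/2$, assign $j$ entirely to $i$. Otherwise delete that edge, if there is one, and scale the remaining fractions of $j$ so that they sum to 1. No fraction more than doubles and no setup outside $E$ is needed, so the makespan is at most $2\,\mathrm{OPT}$. A split job uses only its outgoing edges, and at most one edge enters each machine. Thus the schedule is 1-sparse. □

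**Theorem 2** *For every $\varepsilon>0$ there is an instance with identical machines and no setup times such that $\mathrm{OPT}_1\ge(2-\varepsilon)\mathrm{OPT}$. On unrelated machines, the same bound holds for $\mathrm{OPT}_q$, for every fixed $q$.*

*Proof* Take $n$ jobs of length $2-1/n$ and $2n-1$ identical machines, so that $\mathrm{OPT}=1$. A 1-sparse schedule that splits every job needs $2n$ machines. Hence some job is not split, and $\mathrm{OPT}_1\ge 2-1/n$.

For the second claim, take $n$ jobs without setup times. Each has processing time 2 on a machine of its own and $2/n$ on one common machine. Splitting all jobs in half gives makespan 1. In a $q$-sparse schedule of makespan below 2, every job uses the common machine, and at least $n-q$ jobs use no other. Its load is then at least $2-2q/n$. In both cases we choose $n$ large enough. □

## 3 Hardness of approximation with sparse schedules

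We now show that the schedules of Theorem 1 are out of reach for efficient algorithms. We reduce from the single-source layered version of Max-Min Degree Arborescence (MMDA).

The input is a directed graph $G=(V,E)$ with layers $0,\dots,h$, where $h\ge1$. Layer 0 consists of a root $r$, and every arc leads from one layer to the next. Vertices outside layer $h$ are called *inner*. A *$k$-tree* is an out-arborescence rooted at $r$ in which every inner vertex has at least $k$ children. The goal is to find a $k$-tree with $k$ as large as possible.

Almost-ETH states that there is no $\delta>0$ for which 3-SAT on $n$ variables can be solved in time $2^{O(n^{1-\delta})}$, up to polynomial factors. It is implied by the Exponential Time Hypothesis. All algorithms in this section are deterministic.

**Theorem 3** (Azar, Panigrahi and Vardi [1, Corollary 19]) *Assuming Almost-ETH, no polynomial time algorithm approximates MMDA within a factor polylogarithmic in the input size.*

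Fix $\varepsilon\in(0,1/2)$ and let $T=1+\phi-\varepsilon$, so that $2<T<3$. Since $1-1/T<1/\phi<1/(T-1)$, we can fix a rational number $\beta$ strictly between $1-1/T$ and $1/(T-1)$. Then
$$\frac1{1-\beta}>T\qquad\text{and}\qquad \delta:=1-(T-1)\beta>0. \tag{1}$$

A *cell of size $k$* consists of a *hub* machine, $k$ jobs, and one *private* machine for each of these jobs. Each job has processing time $1/(\beta k)$ on the hub and $1/(1-\beta)$ on its private machine, with no setup time on either. In the *default schedule* of the cell, every job puts a fraction $\beta$ on the hub and the rest on its private machine. All loads in the cell are then 1.

Cells are modeled on the groups in [6, Theorem 8]. The difference is that the time on the hub is processing time rather than setup time. This makes the default an actual schedule, but one that a sparse schedule cannot imitate.

**Lemma 1** *Consider an instance containing a cell of size $k$, and a $q$-sparse schedule of makespan at most $T$. If jobs from outside the cell occupy its hub for at least one time unit, then at least $\delta k-q$ jobs of the cell use a machine outside the cell.*

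*Proof* By (1), no job of the cell fits entirely on its private machine. So every job that stays within the cell uses the hub. At most $q$ of these jobs are split. Each of the others occupies the hub for time $1/(\beta k)$, so there are at most $(T-1)\beta k=(1-\delta)k$ of them. □

**Construction of the instance** As in the known reductions to $R||C_{\max}$ [1,2], jobs displaced from a vertex will select its children. Given $G$ and an integer $k\ge1$, we define the instance $I(G,k)$ as follows.

- There is a machine $m_v$ for every $v\in V$.
- For every inner vertex $v$ there is a cell of size $k$ with hub $m_v$. We call its jobs the *jobs of $v$*.
- For every arc $(v,w)$, the jobs of $v$ have setup time 1 and processing time 0 on $m_w$.
- One additional *root job* has setup time 1 and processing time 0 on $m_r$.

**Lemma 2** *If $G$ has a $k$-tree, then $I(G,k)$ satisfies $\mathrm{OPT}\le1$.*

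*Proof* Prune the tree so that its inner vertices have exactly $k$ children. Put the root job on $m_r$. For every inner vertex $v$ of the tree, assign the jobs of $v$ bijectively to the machines of its children. Use the default schedule in all other cells. The machine of a tree vertex performs one setup of length 1 and nothing else. Every other machine is idle or has its default load 1. □

**Lemma 3** *Given a $q$-sparse schedule for $I(G,k)$ of makespan at most $T$, one can find a $d$-tree in polynomial time, where $d=\lfloor(\delta k-q)/2\rfloor$, provided that $d\ge1$.*

*Proof* Call a job a *guest* of $w$ if it uses $m_w$ and is not a job of $w$. Call a vertex *occupied* if it has a guest. The root is occupied. Each guest needs a setup of length 1 and $T<3$, so no vertex has more than two guests.

For an occupied inner vertex $v$, let $\Gamma(v)$ be the set of vertices that have a job of $v$ as a guest. These are occupied out-neighbors of $v$. By Lemma 1, at least $2d$ jobs of $v$ are guests of vertices in $\Gamma(v)$. Hence, for every set $S$ of occupied inner vertices, the vertices in $\bigcup_{v\in S}\Gamma(v)$ have at least $2d|S|$ distinct guests. This gives
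$$\Big|\bigcup_{v\in S}\Gamma(v)\Big|\ge d|S|.$$

By Hall's theorem there are pairwise disjoint sets $K(v)\subseteq\Gamma(v)$ of size $d$, one for each occupied inner vertex. They can be found by bipartite matching. Starting at $r$, give each inner vertex $v$ that is reached the children $K(v)$. Every vertex reached is occupied, so this is well defined. No vertex gets two parents and $G$ is layered, so the result is a $d$-tree. □

**Theorem 4** *Assume Almost-ETH, and let $\varepsilon>0$ and $c\ge0$ be constants. No polynomial time algorithm computes, for every instance of $R|\text{split,setup}|C_{\max}$ of encoding size $N$, a $\lceil(\log N)^c\rceil$-sparse schedule of makespan at most $(1+\phi-\varepsilon)\mathrm{OPT}$.*

*Proof* Suppose there is such an algorithm. We may assume $\varepsilon<1/2$. Let $G$ be an MMDA instance with optimum $k^*$. If no path leads from $r$ to layer $h$, then $k^*=0$ and there is nothing to do. Otherwise such a path is a 1-tree.

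Run the algorithm on $I(G,k)$ for $k=1,\dots,|V|$. These instances have polynomial size, so all outputs are $q$-sparse for a common bound $q\ge1$ that is polylogarithmic in the size of $G$. Apply Lemma 3 whenever its hypotheses hold, and return the best tree found, including the path.

By Lemma 2, the output for $k=k^*$ has makespan at most $T$. If $\delta k^*\ge4q$, we obtain a tree of degree
$$\Big\lfloor\frac{\delta k^*-q}{2}\Big\rfloor\ \ge\ \frac{3\delta k^*}{8}-1\ \ge\ \frac{\delta k^*}{8}.$$
Otherwise $k^*<4q/\delta$, and the path is within this factor of the optimum. We have thus approximated MMDA within $8q/\delta$ in polynomial time. As $\delta$ is a constant, this contradicts Theorem 3. □

The algorithm of [6, Theorem 3] returns 1-sparse schedules of makespan at most $(1+\phi+\varepsilon)\mathrm{OPT}$. The constant in Theorem 4 is therefore exact.

## 4 Configuration LP relaxations

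It is convenient to describe the relaxations through probability distributions, all of finite support. Let $C^*$ be a guess on the makespan.

A *configuration of job $j$* is a vector $(x_{ij})_{i\in M}$ of fractions that sum to 1, under which $j$ occupies each machine for time at most $C^*$. A solution to the job configuration LP, denoted [CLP], gives each job a distribution over its configurations such that every machine has expected load at most $C^*$.

A *configuration of machine $i$* is a vector $(x_{ij})_{j\in J}$ of fractions that gives $i$ load at most $C^*$. A solution to the machine configuration LP, denoted [MCLP], gives each machine a distribution over its configurations such that the expected fractions of every job sum to at least 1. Correa et al. restrict both LPs to maximal configurations, which does not affect feasibility [6, Theorems 7 and 9].

We also consider a joint relaxation, [JLP]. A solution gives a distribution over configurations to every job and to every machine, subject to the following condition.

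> For all $i\in M$ and $j\in J$, the fraction $x_{ij}$ has the same law under the distribution of $j$ as under the distribution of $i$.

A schedule of makespan at most $C^*$ yields a solution consisting of point masses. In any solution to [JLP], the job distributions solve [CLP] and the machine distributions solve [MCLP]. Feasibility of [CLP] in turn implies feasibility of the assignment LPs of [6], by [6, Theorem 10 and Lemma 7]. So [JLP] is at least as strong as every relaxation in [6].

### 4.1 A gap of $1+\phi$ for sparse schedules

The cells of Sect. 3 give an unconditional counterpart to Theorem 4.

**Theorem 5** *Fix $q\ge1$. If* [CLP] *is feasible for $C^*$, then $\mathrm{OPT}_q\le(1+\phi)C^*$. For every $\varepsilon>0$, there is an instance for which* [JLP] *is feasible with $C^*=1$ and $\mathrm{OPT}_q>1+\phi-\varepsilon$.*

*Proof* If [CLP] is feasible, so is the strengthened assignment LP. The rounding in [6, Sect. 3] then gives a 1-sparse schedule of makespan at most $(1+\phi)C^*$.

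For the lower bound, assume $\varepsilon<1/2$, take $T,\beta,\delta$ as in Sect. 3, and choose $k$ with $\delta k>q+2$. The instance has $k$ cells of size $k$. Each cell has its own *exit* machine, on which its jobs have setup time 1 and processing time 0. One *top job* has setup time 1 and processing time 0 on every hub.

Suppose there is a $q$-sparse schedule of makespan at most $T$. The top job uses some hub. By Lemma 1, at least three jobs use the corresponding exit machine, which contradicts $T<3$.

To solve [JLP], let the top job choose a hub uniformly at random. Each other job goes entirely to its exit machine with probability $1/k$, and follows the default schedule otherwise. The matching machine distributions are as follows.

- A hub holds the top job with probability $1/k$, and a fraction $\beta$ of each of its own jobs otherwise.
- A private machine is idle with probability $1/k$, and holds a fraction $1-\beta$ of its job otherwise.
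- An exit machine holds one uniformly random job of its cell.

All these configurations have load at most 1, and the laws of each $x_{ij}$ agree. □

### 4.2 An integrality gap larger than 2

From now on schedules are arbitrary. The *support graph* of a solution to [CLP] joins $j$ to $i$ if $j$ uses $i$ with positive probability. Any example with gap above 2 needs cycles in this graph.

**Lemma 4** *If* [CLP] *has a solution for $C^*$ whose support graph is a forest, then $\mathrm{OPT}\le2C^*$.*

*Proof* Root every component at a machine. For each job, choose a configuration in its support that takes the least time on its parent machine. The children of a machine then contribute at most their expected load, which is at most $C^*$ in total. Its parent job contributes at most $C^*$. □

The idea of our construction is as follows. We force a large job to run on a set of machines that it fills for one time unit. To stay within makespan 2, the other jobs must then put essentially no more work on this set than they do in the LP. For jobs that cannot be split, the cost-preserving rounding of Shmoys and Tardos [11] would achieve this. We exhibit two splittable jobs for which it is impossible.

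A similar failure of cost-preserving rounding, with three demands, is Rybin's counterexample to Goemans' conjecture on unsplittable flows; see [9]. Bérczi et al. [4] combine many three-terminal gadgets in a related counterexample. Our construction does not use these instances.

**Construction of the gadget** A gadget has three *blocks* $A,B,Z$, consisting of $n_A,n_B,n_Z$ machines. The blocks have total *speeds* $a,b,z$, divided equally among their machines. The *work* on a set of machines is the sum of their loads, each multiplied by the speed of the machine. If the work on a set is at least $L$ times its total speed, then one of its machines has load at least $L$.

A job is *rigid with work $w$* on a set of machines if it has setup time $w/\sigma$ and processing time 0 on each machine of the set, where $\sigma$ is the speed of that machine. It is *fluid with work $w$* if it has setup time 0 and processing time $w/\sigma$ instead. The gadget has three main jobs.

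- Job 1 is rigid on $A$ with work $u$, and fluid on $B\cup Z$ with work $v$.
- Job 2 is rigid on $B$ with work $a+z$, and fluid on $A\cup Z$ with work $a+z$.
- Job 3 is fluid on $A\cup B$ with work $a+b$. It may also use one machine outside the gadget, specified below.

We use two sets of parameters. The numbers $\gamma,\theta,\eta$ will be the probabilities with which jobs 1, 2, 3 run as fluid jobs in the LP.

| Set | $(n_A,n_B,n_Z)$ | $a$ | $b$ | $z$ | $u$ | $v$ | $\gamma$ | $\theta$ | $\eta$ |
|---|---|---|---|---|---|---|---|---|---|
| I | $(1,1,1)$ | 12 | 16 | 3 | 12 | 16 | $1/5$ | $23/200$ | $1/400$ |
| II | $(2,3,2)$ | 48 | 162 | 6 | 24 | 31 | $1/8$ | $1/25$ | $1/4000$ |

Each block also carries *ballast* that cannot leave it. The total work of the ballast in the three blocks is
$$\begin{aligned}
w_A&=(1-\theta-\eta)a-(1-\gamma)u,\\
w_B&=(1-\eta)b-(1-\theta)(a+z)-\gamma(v-z),\\
w_Z&=(1-\gamma-\theta)z.
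\end{aligned}\tag{2}$$
These values are $(0.99,\ 0.085,\ 2.055)$ for set I and $(25.068,\ 106.9945,\ 5.01)$ for set II.

To realize the ballast, let $\sigma_X$ be the speed of a single machine in block $X$. Choose a positive integer $Q$ such that $Q(v-z)/b$ and the three numbers $N_X=Qw_X/\sigma_X$ are integers. Block $X$ gets $N_X$ ballast jobs, each with setup time $1/Q$ and processing time 0 on every machine of $X$.

Finally, define
$$\Delta_1=(1-\gamma)(v-u)-z,\qquad \Delta_2=\gamma(u-z)-\theta(a+z),\qquad \Delta_3=\theta z-\gamma(v-u-z).$$
Both parameter sets satisfy the following three inequalities. All entries in the table are exact.

| | Inequality | Set I | Set II |
|---|---|---|---|
| (3) | $\Delta_1\ge\eta(2a+2b+z)$ | $0.2\ge0.1475$ | $0.125\ge0.1065$ |
| (4) | $\Delta_2\ge\eta(2a+z)$ | $0.075\ge0.0675$ | $0.09\ge0.0255$ |
| (5) | $\Delta_3\ge2\eta(a+b)$ | $0.145\ge0.14$ | $0.115\ge0.105$ |

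**Lemma 5** *In every schedule that processes job 3 entirely within its gadget, some machine of the gadget has load at least $2+\eta$.*

*Proof* Job 3 contributes work $a+b$ to $A\cup B$, and the ballast contributes at least $w_X$ to each block $X$. If job 1 or job 2 uses the block on which it is rigid, it contributes at least its full rigid work there, however small the fraction. Otherwise it contributes its full fluid work to the other two blocks. In particular, job 2 always contributes at least $a+z$ to the gadget. We distinguish three cases and substitute (2) in each.

*Case 1: job 1 does not use $A$.* The work on $A\cup B\cup Z$ is at least
$$w_A+w_B+w_Z+v+(a+z)+(a+b)=2(a+b+z)+\Delta_1-\eta(a+b).$$
By (3), this is at least $(2+\eta)(a+b+z)$.

*Case 2: job 1 uses $A$ and job 2 does not use $B$.* The work on $A\cup Z$ is at least
$$w_A+w_Z+u+(a+z)=2(a+z)+\Delta_2-\eta a.$$
By (4), this is at least $(2+\eta)(a+z)$.

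*Case 3: job 1 uses $A$ and job 2 uses $B$.* The work on $A\cup B$ is at least
$$w_A+w_B+u+(a+z)+(a+b)=2(a+b)+\Delta_3-\eta(a+b).$$
By (5), this is at least $(2+\eta)(a+b)$.

In each case, some set of machines carries work at least $2+\eta$ times its total speed. □

**Construction of the instance** To force job 3 into some gadget, we use the top level of the example in [6, Theorem 8]. Let $d=1/\eta$. There are $d^2$ *selector* machines, and one *top job* with setup time 1 and processing time 0 on each of them. Every selector has its own $d+1$ copies of the gadget. In each copy, job 3 has setup time $\eta$ and processing time 0 on that selector.

**Lemma 6** *For both parameter sets, $\mathrm{OPT}\ge2+\eta$.*

*Proof* Consider a selector used by the top job. If all its $d+1$ copies of job 3 use it as well, its load is at least $1+(d+1)\eta=2+\eta$. Otherwise Lemma 5 applies to one of its gadgets. □

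**Lemma 7** *For both parameter sets,* [CLP] *is feasible for $C^*=1$.*

*Proof* The top job goes to a uniformly random selector, and each ballast job to a uniformly random machine of its block. The main jobs have the following distributions.

- With probability $\gamma$, job 1 runs for time 1 on every machine of $Z$ and for time $(v-z)/b$ on every machine of $B$. Otherwise it goes entirely to a uniformly random machine of $A$.
- With probability $\theta$, job 2 runs for time 1 on every machine of $A\cup Z$. Otherwise it goes entirely to a uniformly random machine of $B$.
- With probability $\eta$, job 3 runs for time 1 on every machine of $A\cup B$. Otherwise it goes entirely to its selector.

The three fluid configurations provide work $v$, $a+z$ and $a+b$, so they complete their jobs. The times $(v-z)/b$, $u/\sigma_A$ and $(a+z)/\sigma_B$ equal $13/16,\ 1,\ 15/16$ for set I, and $25/162,\ 1,\ 1$ for set II. Thus no configuration occupies a machine for more than one time unit.

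By (2), the expected work on the three blocks is
$$\begin{aligned}
w_A+(1-\gamma)u+\theta a+\eta a&=a,\\
w_B+\gamma(v-z)+(1-\theta)(a+z)+\eta b&=b,\\
w_Z+\gamma z+\theta z&=z.
\end{aligned}$$
By symmetry within the blocks, every gadget machine has expected load 1. The expected load of a selector is $1/d^2+(d+1)(1-\eta)\eta=1$. □

**Lemma 8** *For parameter set II,* [JLP] *is feasible for $C^*=1$.*

*Proof* We keep the job distributions of Lemma 7 and construct matching machine distributions.

A selector holds the top job with probability $1/d^2$. Otherwise it holds $d$ of its $d+1$ copies of job 3, chosen uniformly at random. Its load is always 1. Each copy is present with probability $(1-1/d^2)\,d/(d+1)=1-\eta$, as required.

Now let $i$ be a machine in block $X$. Under its own distribution, main job $j$ uses $i$ with some probability $\pi_j$, and always with the same fraction when it does. For $X=A,B,Z$, the sum $\pi_1+\pi_2+\pi_3$ equals
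$$\frac{1-\gamma}{2}+\theta+\eta,\qquad \gamma+\frac{1-\theta}{3}+\eta,\qquad \gamma+\theta,$$
respectively. All three numbers are below 1. So machine $i$ can draw at most one main job, taking job $j$, with its prescribed fraction, with probability $\pi_j$.

Let $t$ be the time taken by the job drawn, with $t=0$ if there is none. Then $t\in\{0,(v-z)/b,1\}$, so $Q(1-t)$ is an integer between 0 and $Q$. In set II we have $(\sigma_A,\sigma_B,\sigma_Z)=(24,54,3)$. Hence $w_X\ge\sigma_X$ and $N_X\ge Q$. We can therefore add a uniformly random set of $Q(1-t)$ ballast jobs of $X$, which brings the load to exactly 1.

The equations for the expected work in Lemma 7 give $\mathbb E[1-t]=w_X/(n_X\sigma_X)$. A given ballast job is thus present with probability $Q\,\mathbb E[1-t]/N_X=1/n_X$, in agreement with its own distribution. □

**Theorem 6** *The integrality gap of* [CLP] *for $R|\text{split,setup}|C_{\max}$ is at least $2+1/400$. The integrality gap of* [JLP] *is at least $2+1/4000$.*

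*Proof* Combine Lemma 6 with Lemma 7 for set I, and with Lemma 8 for set II. □

We have not optimized these constants, and we do not determine the exact gap of [CLP] for arbitrary schedules. Nor do we decide whether $R|\text{split,setup}|C_{\max}$ has a $(2+\varepsilon)$-approximation for every $\varepsilon>0$. By Theorem 6, the analysis of such algorithms would need a lower bound on OPT beyond that given by job and machine configurations together. By Theorem 4, under Almost-ETH they would also have to place more than polylogarithmically many split jobs on some machine.
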